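# Convergence rate and sparsistency of the mixed scale joint graphical lasso with repeated variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mixed scale joint graphical lasso aligns data from several coarseness scales by repeating variables, which makes the population covariance matrix singular. We show that the conditions of its existing theory cannot hold once a region is split, and that the penalized estimate diverges as the penalties vanish. Its block sums nevertheless converge. For Gaussian data with a well-conditioned concentration matrix, enough observations and a similarity penalty that is small relative to the $\ell_1$ penalty, we bound their Frobenius error with constants that do not depend on the splitting design. With one unsplit and one split scale the squared error is of order $(p+s)\log\{ep^2/(p+s)\}/n$, where $p$ and $s$ count variables and non-zero off-diagonal entries before the expansion. This is minimax for $s\ge p$. Under further norm and signal strength conditions we find the threshold for exact graph recovery. On trees with unit variances, repeating the inner nodes $v$ times raises the critical edge correlation from $1/2$ to $\sqrt v/(1+\sqrt v)$.

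*Keywords:* Mixed scale data; Joint graphical lasso; Singular covariance; Minimax rate; Sparsistency

## 1 Introduction

Brain activity is often recorded at several resolutions at once. In the resting state fMRI study of Pircalabelu *and others* (2016), hereafter PCW, 68 regions are refined into 114, and a graph is wanted at both scales. Their mixed scale joint graphical lasso (msJGL) repeats variables until all scales have equal length and fits one matrix $\hat\Psi$ to the expanded vector. An $\ell_1$ penalty makes the fit sparse, and a fused or group penalty makes the scales similar.

Proposition 1 of PCW gives $\hat\Psi$ a squared Frobenius error of order $(p_n+s_n)\log p_n/n$, where $p_n$ and $s_n$ are the dimension and sparsity after expansion. Their Proposition 2 gives sparsistency when the $\ell_1$ penalty dominates both the operator norm error and the similarity penalty. Repeated variables, however, have a singular covariance matrix. Lemma 1 below shows that the conditions of both propositions are then contradictory and that $\hat\Psi$ diverges.

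We have two aims, both for the unchanged optimization problem. The first is a rate of convergence for the block sums of $\hat\Psi$ (Proposition 1). It holds for every splitting design, provided that the eigenvalues are bounded, the similarity penalty is sufficiently small and the error bound is below a constant. The bound is never of larger order than the one stated by PCW. For the two-scale design of their simulations it involves only the unexpanded $p$ and $s$, and it is minimax for $s\ge p$ (Proposition 3). The second aim is a criterion for graph recovery that depends only on the true matrix and the design. Under bounds on matrix norms, degree and signal strength, one explicit index decides between success and failure, also when $p$ far exceeds $n$ (Proposition 2).

The rate $(p+s)\log p/n$ for a single graph is due to Rothman *and others* (2008) and Lam and Fan (2009). See Janková and van de Geer (2018) for refinements, Ravikumar *and others* (2011) for graph recovery and Cai *and others* (2016) for minimax theory. The joint penalties come from Danaher *and others* (2014), and joint estimators have been analysed by Saegusa and Shojaie (2016), Ma and Michailidis (2016) and Zhang *and others* (2023). The last paper, like ours, takes the $\ell_1$ penalty to dominate the fused one. Pircalabelu *and others* (2020) and Wilms and Bien (2022) propose other estimators for nested resolutions. The error bounds just cited need an invertible population covariance, and Heinävaara *and others* (2016) show that nearly dependent variables can ruin $\ell_1$-penalized estimates. We know of no earlier error bound that covers repeated variables.

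Our approach is to minimize out the diverging directions of $\hat\Psi$. This leaves a $p$-dimensional likelihood with an implicit convex penalty. The main work, Lemma 3, is to determine subgradients of that penalty uniformly in the numbers of repetitions.

## 2 Notation

We observe $n$ independent copies of $X\sim N(0,\Sigma^0)$, a vector of length $p$ that stacks $K$ scales. As in PCW, $\Theta^0=(\Sigma^0)^{-1}$ is assumed to exist. Let $S$ be the average of $XX^{\mathsf T}$ over the sample.

Region $h$ consists of $L_h^{(k)}$ nodes at scale $k$. The expand operator repeats each such node $a$ exactly $v_a=\prod_{k'\ne k}L_h^{(k')}$ times. Let $I_a$ be the set of positions of these copies and $v_{\max}=\max_av_a$. The expanded vector is $EX$, where $E_{ia}=1$ for $i\in I_a$ and $E_{ia}=0$ otherwise, and $S_{\rm Ex}=ESE^{\mathsf T}$. We use $a,b$ for nodes and $i,j$ for positions, and $\Psi_{ab}$ is the $I_a\times I_b$ block of an expanded matrix. In the *two-scale design*, $K=2$ and $L_h^{(1)}=1$ for all $h$, while the $L_h^{(2)}$ are arbitrary.

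A pair of nodes is *allowed* if they share a scale or a region. A symmetric matrix is *admissible* if its entries, or its blocks in the expanded case, vanish at all other pairs. We assume that $\Theta^0$ is admissible. Its support, including the diagonal, is $\mathcal S$. It has at most $s\le p^2-p$ non-zero off-diagonal entries and at most $d$ non-zero entries per row.

We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_\infty$ and $\|\cdot\|_{L_1}$ for the operator norm, the Frobenius norm, the largest absolute entry and the largest absolute row sum. The matrix of absolute entries of $\Theta$ is $|\Theta|$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the number $\kappa\ge1$ introduced below, and they may change from line to line. In hypotheses, $c$ is sufficiently small and $C$ sufficiently large.

## 3 Estimation method

The msJGL estimate $\hat\Psi$ minimizes

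$$\operatorname{tr}(S_{\rm Ex}\Psi)-\log\det\Psi+\Omega(\Psi),\qquad \Omega(\Psi)=\lambda\sum_{i\ne j}|\psi_{ij}|+g(\Psi), \tag{1}$$

over admissible positive definite matrices. Here $\lambda=\lambda_{n1}>0$ acts on all off-diagonal entries, as in the algorithm of PCW. With positions numbered within each scale, the fused and group versions of $g$ are

$$\lambda_{n2}\sum_{i\ne j}\sum_{k<k'}|\psi^{kk}_{ij}-\psi^{k'k'}_{ij}|\qquad\text{and}\qquad\lambda_{n2}\sum_{i\ne j}\Big\{\sum_k(\psi^{kk}_{ij})^2\Big\}^{1/2}.$$

Put $\mu=(K-1)\lambda_{n2}$ in the first case and $\mu=\lambda_{n2}$ in the second. Every subgradient of $g$ has zero diagonal and entries in $[-\mu,\mu]$.

Shrinking the off-diagonal part of $S_{\rm Ex}$ slightly gives, almost surely, a matrix $S'\succ0$ for which (1) is at least $\operatorname{tr}(S'\Psi)-\log\det\Psi$. So $\hat\Psi$ exists, and it is unique by strict convexity. For $i\in I_a$, $j\in I_b$ and $(a,b)$ allowed, the optimality conditions give

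$$(\hat\Psi^{-1})_{ii}=S_{aa},\qquad|(\hat\Psi^{-1})_{ij}-S_{ab}|\le\lambda+\mu. \tag{2}$$

Conditions (a) and (c) of PCW require a matrix $\Phi^0$, with eigenvalues bounded away from zero and infinity, such that $\|S_{\rm Ex}-\Phi^0\|_\infty=O_P\{(\log p_n/n)^{1/2}\}$.

**Lemma 1.** *If $v_{\max}\ge2$, then $\|S_{\rm Ex}-\Phi^0\|_\infty\ge\operatorname{eig}_{\min}(\Phi^0)/2$ for every symmetric $\Phi^0$, and $\|\hat\Psi\|\ge1/(\lambda+\mu)$.*

*Proof.* Let $y$ have entries $1$ and $-1$ at two copies of one node and zeros elsewhere. Since $y^{\mathsf T}S_{\rm Ex}y=0$, we have $2\operatorname{eig}_{\min}(\Phi^0)\le y^{\mathsf T}(\Phi^0-S_{\rm Ex})y\le4\|S_{\rm Ex}-\Phi^0\|_\infty$. By (2), $y^{\mathsf T}\hat\Psi^{-1}y\le2(\lambda+\mu)$. □

Thus, if $K\ge2$ and a region is split, those conditions are incompatible with $\log p_n/n\to0$. Moreover, $\hat\Psi$ approaches no bounded target as the penalties vanish.

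## 4 The Reduce operator and the reduced penalty

**Definition 1.** *The reduced estimate is $\hat\Theta=E^{\mathsf T}\hat\Psi E$, the matrix of block sums of $\hat\Psi$.*

PCW reduce by block averages, which equal $\hat\theta_{ab}/(v_av_b)$. The two reductions give the same graph. Our upper bounds also hold for the averages, with target $\theta^0_{ab}/(v_av_b)$.

**Definition 2.** *For admissible $\Theta\succ0$, the reduced penalty is*

$$R(\Theta)=\log\det\Theta+\min\{-\log\det\Psi+\Omega(\Psi):\ \Psi\succ0\text{ admissible},\ E^{\mathsf T}\Psi E=\Theta\}.$$

The constraint implies $\operatorname{tr}\Psi\le\operatorname{tr}\Theta+\sum_{i\ne j}|\psi_{ij}|$. The sublevel sets are therefore compact, and the minimum is attained at a unique point. Minimizing a penalty over copies of variables also underlies the overlapping group lasso of Jacob *and others* (2009); here the determinant takes part as well. Subgradients of $R$ are taken in the space of admissible matrices.

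**Lemma 2.** *The function $R$ is convex, $\hat\Theta$ is the unique minimizer of $\operatorname{tr}(S\Theta)-\log\det\Theta+R(\Theta)$, and $\hat\Psi$ attains $R(\hat\Theta)$. Let $\Theta$ be admissible with eigenvalues in $[1/\kappa,\kappa]$, let $\Gamma\in\partial R(\Theta)$, and let $\beta$ be the Frobenius norm of $S-\Theta^{-1}+\Gamma$ over the allowed pairs. If $\beta\le c$, then $\|\hat\Theta-\Theta\|_F\le C\beta$.*

*Proof.* Complete the columns of $E$ to a basis. Up to a constant, $\log\det\Psi-\log\det E^{\mathsf T}\Psi E$ is the log determinant of a Schur complement of $\Psi$ in this basis, and hence concave. Partial minimization preserves convexity, so $R$ is convex. The next two claims follow from $\operatorname{tr}(S_{\rm Ex}\Psi)=\operatorname{tr}(SE^{\mathsf T}\Psi E)$.

The rest is the usual curvature argument (Rothman *and others*, 2008). With $\Delta=\hat\Theta-\Theta$, optimality and the subgradient inequality give

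$$\operatorname{tr}(\Theta^{-1}\Delta)-\log\det(\Theta+\Delta)+\log\det\Theta\le\beta\|\Delta\|_F.$$

The left side is at least $\min(\|\Delta\|_F^2,\|\Delta\|_F)/\{2(\kappa+1)^2\}$. This follows from Taylor's formula when $\|\Delta\|_F\le1$, and then from convexity otherwise. □

## 5 Theoretical properties

Let $A=\max(1,\|\Theta^0\|_{L_1})$ and

$$\chi=\begin{cases}A\mu&\text{in the two-scale design},\\ \mu/\lambda&\text{otherwise},\end{cases}\qquad\mathcal E=\lambda^2\Big\{p+s+\chi^4\sum_a(v_a-1)^2\Big\}. \tag{3}$$

For the rate we assume that (A1) the eigenvalues of $\Theta^0$ lie in $[1/\kappa,\kappa]$; (A2) $A\mu\le c\lambda$; and (A3) $\mathcal E\le c$.

For a symmetric matrix $Z$, let $\mathcal L(Z)$ be the unique symmetric matrix supported on $\mathcal S$ such that $\Sigma^0\mathcal L(Z)\Sigma^0$ equals $Z$ on $\mathcal S$. Define $Z(\Theta)$ by $z_{ab}=\operatorname{sgn}(\theta_{ab})$ for $a\ne b$ and $z_{aa}=-(1-1/v_a)$. With $Z^0=Z(\Theta^0)$, the selection index is

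$$\iota=\max\big\{|\{\Sigma^0\mathcal L(Z^0)\Sigma^0\}_{ab}|:\ (a,b)\notin\mathcal S\text{ allowed}\big\},$$

where an empty maximum is zero. For graph recovery we assume that (B1) $\|\Theta^0\|_{L_1}\le\kappa$, $\|\Sigma^0\|_{L_1}\le\kappa$ and $\|\mathcal L(Z)\|_\infty\le\kappa\|Z\|_\infty$ for all $Z$; (B2) $d\lambda+\mu/\lambda+\chi^2(v_{\max}-1)\le c$; and (B3) $|\theta^0_{ab}|\ge C\lambda$ on $\mathcal S$.

Condition (A1) concerns the unexpanded vector, so it is compatible with splitting. Section 6 shows that (A2) cannot simply be dropped. Condition (A3) only asks the error bound to be small. The norms in (B1) are the customary ones for entrywise bounds. The index $\iota$ is a signed irrepresentability index in the sense of Zhao and Yu (2006) and Meinshausen (2008), except that the repetitions give $Z^0$ a non-zero diagonal.

**Proposition 1.** *Under (A1)–(A3), if $n\lambda^2\ge C\log\{ep^2/(p+s)\}$, then for either penalty and any design*

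$$\|\hat\Theta-\Theta^0\|_F^2\le C\mathcal E$$

*with probability at least $1-\exp(-cn\lambda^2)$. In the two-scale design, and in any design when $\mu\sqrt{v_{\max}}\le\lambda$, we have $\mathcal E\le2(p+s)\lambda^2$. In these cases the smallest permitted $\lambda$ gives*

$$\|\hat\Theta-\Theta^0\|_F^2\le C\,\frac{p+s}{n}\log\frac{ep^2}{p+s}. \tag{4}$$

**Proposition 2.** *Fix $\alpha\in(0,1)$ and let the constants depend also on $\alpha$. Under (B1)–(B3), if $n\lambda^2\ge C\log(2p)$, then the following hold with probability at least $1-\exp(-cn\lambda^2)$.*

*(i) If $\iota\le1-\alpha$, then $\hat\Theta$ has the same signs and zeros as $\Theta^0$, the block $\hat\Psi_{ab}$ vanishes for every $(a,b)\notin\mathcal S$, and $\|\hat\Theta-\Theta^0\|_\infty\le2\kappa\lambda$.*

*(ii) If $\iota\ge1+\alpha$, then $\hat\Theta$ has a false edge.*

**Proposition 3.** *Let the constants depend only on $K$, and suppose that $C\le p\le s\le p^2-p$ and $s\log(ep^2/s)\le n$. For every design and every estimator there is an admissible $\Theta^0$, with at most $s$ non-zero off-diagonal entries, eigenvalues in $[1/2,2]$ and $A\le2$, at which the squared Frobenius error is at least $cs\log(ep^2/s)/n$ with probability at least $1/2$.*

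To compare with PCW, read their pseudo-concentration matrix as the Moore–Penrose inverse of $E\Sigma^0E^{\mathsf T}$. Its blocks are constant and equal to $\theta^0_{ab}/(v_av_b)$. With $s$ the exact sparsity, it has $p_n+s_n\ge s+\sum_av_a^2$ non-zero entries, so $\mathcal E\le(p_n+s_n)\lambda^2$ under (A1)–(A3). In a two-scale design with $H$ regions, $L$ subregions each and $s=O(p)$, their count is at least $HL^2$, whereas ours is of order $HL$.

Propositions 1 and 2 rest on the following lemma. We first note that a symmetric $\Theta$ with $\|\Theta\|\le\kappa$ and at most $p+s$ non-zero entries satisfies

$$\big\||\Theta|\big\|^4\le\operatorname{tr}|\Theta|^4\le\sum_{(a,b):\,\theta_{ab}\ne0}\ \sum_{a',b'}\theta_{aa'}^2\theta_{bb'}^2\le\kappa^4(p+s). \tag{5}$$

The middle step applies $2xy\le x^2+y^2$ to the two pairs of opposite edges in each closed walk of length four.

**Lemma 3.** *Let $\Theta=\Sigma^{-1}$ be admissible, with eigenvalues in $[1/\kappa,\kappa]$ and at most $s$ non-zero off-diagonal entries. Take $A\ge\max(1,\|\Theta\|_{L_1})$, define $\chi$ and $\mathcal E$ by (3), and put $\varepsilon^2=A(\mu/\lambda+\lambda)$. Suppose that*

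$$\varepsilon^2+\lambda\big\||\Theta|\big\|^2+\lambda\chi^2(v_{\max}-1)\le c. \tag{6}$$

*Then there are a symmetric matrix $M$ and an admissible matrix $\Gamma$ such that:*

*(i) $\Gamma+\Gamma'\in\partial R(\Theta)$ for every admissible $\Gamma'$ that vanishes on the support of $\Theta$ and has $\|\Gamma'\|_\infty\le(1-C\varepsilon)\lambda$;*

*(ii) the entries of $\Gamma+M-\lambda Z(\Theta)$ are at most $C\varepsilon\lambda$ in absolute value on the support of $\Theta$, and are zero at the other allowed pairs;*

*(iii) $\|M\|_F^2\le C\mathcal E$ and $\|M\|_\infty\le C\lambda\|\Sigma\|_{L_1}^2\{A\varepsilon+\chi^2(v_{\max}-1)\}$;*

*(iv) the matrix $\Psi$ attaining $R(\Theta)$ has $\Psi_{ab}=0$ whenever $\theta_{ab}=0$, and $|(\Psi^{-1})_{ij}-\Sigma_{ab}-M_{ab}|\le C\varepsilon\lambda$ for $i\in I_a$, $j\in I_b$, $a\ne b$.*

*Proof.* We solve the problem of Definition 2 under sign restrictions and then show that they can be removed. Note that $\chi\le\mu/\lambda$ and $\chi+A\lambda\le\varepsilon^2$.

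*Step 1: the restricted problem.* For $\tau\in[0,1]$, minimize $-\log\det\Psi+\lambda\sum_{i\ne j}|\psi_{ij}|+\tau g(\Psi)$ subject to $E^{\mathsf T}\Psi E=\Theta$. Require in addition that each $\Psi_{ab}$, $a\ne b$, be $\theta_{ab}$ times a non-negative matrix whose entries sum to one. By compactness and strict convexity, the minimizer $\Psi$ is unique and continuous in $\tau$.

Put $W=\Psi^{-1}$ and introduce an auxiliary vector $G\sim N(0,W)$. Let $\bar G_a$ be its mean over $I_a$, and let $U_i=G_i-\bar G_a$ for $i\in I_a$. Let $B_a$ be the covariance matrix of $U_a=(U_i)_{i\in I_a}$, and let $B$ be block diagonal with these blocks. We claim that

$$\|\operatorname{Cov}(\bar G)\|\le2\kappa,\qquad\operatorname{Cov}(U)\preceq2B. \tag{7}$$

At $\tau=0$ the minimizer is invariant under permutations within each $I_a$, so $\operatorname{Cov}(\bar G)=\Sigma$ and $\operatorname{Cov}(U)=B$. Steps 2–4 show that (7) implies the same bounds with $3/2$ in place of $2$. Both $\operatorname{Cov}(U)$ and $B$ have the fixed range $\ker E^{\mathsf T}$, so continuity then gives (7) for every $\tau$. Replacing $g$ by $\tau g$ only replaces $\mu$ by $\tau\mu$. We therefore write the argument for $\tau=1$ and assume (7).

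The optimality conditions provide $(\xi_{ij})\in\partial g(\Psi)$ and numbers $\nu_a$ with two properties. Within $I_a$,

$$W_{ii}=\nu_a,\qquad W_{ij}-\nu_a-\xi_{ij}\in\lambda\,\partial|\psi_{ij}|\quad(i\ne j). \tag{8}$$

For $a\ne b$ with $\theta_{ab}\neq0$,

$$\Psi_{ab}\text{ is supported where }\operatorname{sgn}(\theta_{ab})(W_{ij}-\xi_{ij})\text{ is largest on }I_a\times I_b. \tag{9}$$

In the rest of this step and in Steps 2 and 3, fix $a$ with $v=v_a\ge2$; for the other nodes $U_a=0$. Put $u=1-1/v$ and $\ell=\lambda+\mu$. For $i,j\in I_a$ let

$$r_{ij}=\nu_a-W_{ij}=\tfrac12\operatorname{Var}(G_i-G_j).$$

For $i\neq j$, (8) and $\mu<\lambda$ give $0<r_{ij}\le\ell$ and $x_{ij}:=-\psi_{ij}\ge0$. They also give $\ell-r_{ij}=\mu+\xi_{ij}$ when $x_{ij}>0$. Set $x_{ii}=0$.

Let $\bar r_i\le u\ell$ be the row means of $(r_{ij})$ and $\bar r$ its overall mean. Then $\operatorname{Cov}(U_i,G_j)=\bar r_j-r_{ij}$ within $I_a$, and so

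$$\gamma_i:=\operatorname{Cov}(U_i,\bar G_a)=\bar r-\bar r_i,\qquad\zeta_i:=\operatorname{Var}(U_i)=2\bar r_i-\bar r.$$

In particular $|\gamma_i|\le\ell$ and $\zeta_i\le2\ell$. With (7) this bounds all entries of $W$ by $C$. The variable $\mathbf 1^{\mathsf T}(\Psi G)_a$ has variance $\theta_{aa}$ and covariance one with $G_i$, so $\nu_a\ge1/\kappa$.

*Step 2: covariances between nodes.* Write $-a$ for the positions outside $I_a$, and put

$$Q=\Psi_{a,-a}\Psi_{-a,-a}^{-1}\Psi_{-a,a},\qquad t=\operatorname{tr}(QB_a).$$

If $\|y\|_\infty\le1$, then $y^{\mathsf T}\Psi_{ab}$ has $\ell_1$ norm at most $|\theta_{ab}|$ for $b\neq a$. Using $\Psi_{-a,-a}^{-1}\preceq W_{-a,-a}$, the decomposition $G_b=\bar G_b\mathbf 1+U_b$ and (7), we get

$$y^{\mathsf T}Qy\le\operatorname{Var}(y^{\mathsf T}\Psi_{a,-a}G_{-a})\le(4\kappa+8\ell)\sum_b\theta_{ab}^2\le C. \tag{10}$$

From $W_{-a,a}=-\Psi_{-a,-a}^{-1}\Psi_{-a,a}W_{aa}$ we obtain

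$$\operatorname{Cov}(G_{-a},U_a)=-\Psi_{-a,-a}^{-1}\Psi_{-a,a}(B_a+\mathbf 1\gamma^{\mathsf T}). \tag{11}$$

Let $e_i=\sum_{j\notin I_a}\psi_{ij}\operatorname{Cov}(U_i,G_j)$. By (11), $\sum_ie_i=-t-\gamma^{\mathsf T}Q\mathbf 1$. By (9), replacing each row of $\Psi_{ab}$ by the average row cannot increase $\sum_{ij}\psi_{ij}(W_{ij}-\xi_{ij})$ over that block. Hence

$$\sum_{i\in I_a,\,j\in I_b}\psi_{ij}\operatorname{Cov}(U_i,G_j)\ge-2\mu|\theta_{ab}|,$$

and summing over $b\ne a$ gives $\sum_ie_i\ge-2A\mu$. This proves the first of the bounds

$$t\le2A\mu+C\|\gamma\|_\infty,\qquad|\operatorname{Cov}(U_i,G_j)|\le C\{(\lambda t)^{1/2}+|\gamma_i|\}\quad(j\notin I_a). \tag{12}$$

For the second, Cauchy–Schwarz in (11) bounds the covariance by

$$W_{jj}^{1/2}\big\{(B_aQB_a)_{ii}^{1/2}+|\gamma_i|(\mathbf 1^{\mathsf T}Q\mathbf 1)^{1/2}\big\},$$

and $(B_aQB_a)_{ii}\le t\zeta_i$.

Since $|\gamma_i|\le\ell$, (12) already yields $|e_i|\le C\lambda w_i$, where $w_i=\sum_{j\notin I_a}|\psi_{ij}|$ and $\sum_iw_i\le A$.

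*Step 3: covariances within a node.* With all sums over $I_a$, put

$$k_i=\sum_jx_{ij},\qquad f_i=\psi_{ii}-k_i,\qquad\delta_i=\sum_jx_{ij}(\ell-r_{ij})\in[0,2\mu k_i].$$

Then $\sum_if_i=\theta_{aa}$. The identity $(\Psi W)_{ii}=1$ reads $\nu_af_i+\sum_jx_{ij}r_{ij}-(QW_{aa})_{ii}=1$. By (10) it gives $|f_i|\le C(1+\lambda k_i)$.

Next, $\operatorname{Cov}\{U_i,(\Psi G)_i\}=u$. Expanding this covariance, and then summing over $i$, gives

$$u=f_i\bar r_i+\sum_jx_{ij}(r_{ij}+\bar r_i-\bar r_j)+e_i, \tag{13}$$

$$v-1=\sum_i(f_i\bar r_i+\ell k_i-\delta_i+e_i). \tag{14}$$

These are perturbed forms of identities for electrical networks, with $x_{ij}$ as conductances and $2r_{ij}$ as effective resistances (Foster, 1949; Devriendt and Lambiotte, 2022). Cauchy–Schwarz, applied to the same covariance and then to its sum over $i$, gives

$$u^2\le\zeta_i\psi_{ii},\qquad(v-1)^2\le v\bar r\sum_i\psi_{ii}. \tag{15}$$

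Since $\bar r_j\le u\ell$, (13) also implies

$$\psi_{ii}\bar r_i+k_i\ell/v\le u+\delta_i+C\lambda w_i. \tag{16}$$

We first derive rough bounds. By (14),

$$(\lambda-\mu)\sum_ik_i\le v+C\lambda\sum_i(1+\lambda k_i)+CA\lambda,$$

so $\sum_i\psi_{ii}\le Cv/\lambda$. Then (15) gives $\bar r\ge\lambda/C$, and $\zeta_i\ge0$ gives $\bar r_i\ge\bar r/2$. By (16), $k_i(\bar r_i-2\mu)\le C+C\lambda^2k_i$. For $c$ small in (6), we conclude that

$$k_i\le C/\lambda,\qquad|f_i|\le C,\qquad\delta_i\le C\chi. \tag{17}$$

The last bound needs a separate argument in the two-scale design. There $a$ is a coarse node, and the entry $y_{ij}$ that $g$ couples with $-x_{ij}$ is an entry of $\Theta$, with $\sum_j|y_{ij}|\le A$. For the fused penalty, $\xi_{ij}=-\mu$ when $x_{ij}>|y_{ij}|$. For the group penalty, $\xi_{ij}=-\mu x_{ij}(x_{ij}^2+y_{ij}^2)^{-1/2}$ when $x_{ij}>0$. In both cases $x_{ij}(\mu+\xi_{ij})\le2\mu|y_{ij}|$, so $\delta_i\le2A\mu$, as required.

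We now bound $\gamma_i$ from both sides. Let $\sigma=u\ell-\bar r$, the mean of the non-negative numbers $u\ell-\bar r_i$. Rearranging (14) and using (17),

$$\ell\sum_i\psi_{ii}=v-1+\frac{\ell\theta_{aa}}v+\sum_i\{\delta_i-e_i+f_i(u\ell-\bar r_i)\}\le(v-1)\{1+C(\chi+A\lambda/v+\sigma)\}.$$

By (15), $u\ell\le\bar r\{1+C(\chi+A\lambda/v+\sigma)\}$. Absorbing the term $C\lambda\sigma$ gives

$$-\gamma_i\le\sigma\le C\lambda(\chi+A\lambda/v).$$

In the other direction, $\bar r_i+\ell/v\ge\bar r_i/u$, so (16) and (17) give

$$\psi_{ii}\bar r_i/u\le u+C(\chi+\lambda w_i+\lambda/v).$$

Inserting $\psi_{ii}\ge u^2/\zeta_i$ yields $\gamma_i=\bar r_i-\zeta_i\le C\lambda(\chi+\lambda w_i+\lambda/v)$. Together with (12), the two bounds show that

$$\sigma+\|\gamma\|_\infty+t\le C\varepsilon^2\lambda,\qquad\|\gamma\|_2^2\le C\lambda^2(v\chi^2+\varepsilon^2),\qquad|\operatorname{Cov}(U_i,G_j)|\le C\varepsilon\lambda\quad(j\notin I_a). \tag{18}$$

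*Step 4: closing the continuity argument.* Put $F=\Psi E$, $F_{ab}=\Psi_{ab}\mathbf 1$ and $\phi_{ab}=\operatorname{Var}(F_{ab}^{\mathsf T}U_a)^{1/2}$. The vector $E^{\mathsf T}\Psi G=\Theta\bar G+F^{\mathsf T}U$ has covariance $\Theta$ and is independent of $U$. Therefore

$$\operatorname{Cov}(\bar G)=\Sigma+M,\qquad M:=\Sigma F^{\mathsf T}\operatorname{Cov}(U)F\Sigma\preceq2\Sigma F^{\mathsf T}BF\Sigma. \tag{19}$$

For $b\ne a$, Cauchy–Schwarz gives $F_{ab}F_{ab}^{\mathsf T}\preceq\theta_{bb}Q$, and so $\phi_{ab}^2\le\theta_{bb}t$. Since also $\|F_{ab}\|_1=|\theta_{ab}|$,

$$\phi_{ab}\le\min\{(2\ell)^{1/2}|\theta_{ab}|,\ C\varepsilon\lambda^{1/2}\}. \tag{20}$$

For $b=a$ we have $F_{aa}=f$. Conditioning $\mathbf 1^{\mathsf T}(\Psi G)_a$ first on $G_a$ and then on $U_a$ gives

$$0=(f-Q\mathbf 1)^{\mathsf T}U_a+(\theta_{aa}-\mathbf 1^{\mathsf T}Q\mathbf 1)\,\mathbb E(\bar G_a\mid U_a).$$

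Here $\operatorname{Var}(\mathbf 1^{\mathsf T}QU_a)\le t\,\mathbf 1^{\mathsf T}Q\mathbf 1\le Ct$. The variables $\bar G_a$ and $\gamma^{\mathsf T}(\Psi G)_a$ have the same covariance $\gamma$ with $U_a$, hence the same conditional expectation given $U_a$. Its variance is at most $\gamma^{\mathsf T}\Psi_{aa}\gamma\le C\|\gamma\|_2^2/\lambda$, by (17). Thus

$$\phi_{aa}^2\le C\lambda\{\varepsilon^2+\chi^2(v_a-1)\}. \tag{21}$$

Let $\Phi=(2\ell)^{1/2}|\Theta|+\operatorname{diag}(\phi_{aa})$. Then $|F^{\mathsf T}BF|\le\Phi^2$ entrywise, and $\|\Phi\|^2\le Cc$ by (6) and (21). So (19) gives $\|\operatorname{Cov}(\bar G)\|\le3\kappa/2$.

On $\ker E^{\mathsf T}$, the inverse of $\operatorname{Cov}(U)$ has quadratic form $y^{\mathsf T}(\Psi-F\Sigma F^{\mathsf T})y$, as is seen by integrating $\bar G$ out of the density of $G$. Write $y_a=B_a\tilde y_a$ and $\beta_a=\operatorname{Var}(\tilde y_a^{\mathsf T}U_a)^{1/2}$. The inverse of $B$ then has quadratic form $\sum_a\beta_a^2$.

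Since $\beta_a^2=\operatorname{Cov}\{\tilde y_a^{\mathsf T}U_a,y_a^{\mathsf T}(\Psi G)_a\}$, Cauchy–Schwarz gives $y_a^{\mathsf T}\Psi_{aa}y_a\ge\beta_a^2$. It also gives $\|y_a\|_\infty\le(2\ell)^{1/2}\beta_a$ and $|F_{ab}^{\mathsf T}y_a|\le\phi_{ab}\beta_a$. Consequently

$$y^{\mathsf T}(\Psi-F\Sigma F^{\mathsf T})y\ge\Big(1-2\ell\big\||\Theta|\big\|-\kappa\|\Phi\|^2\Big)\sum_a\beta_a^2\ge\frac23\sum_a\beta_a^2.$$

Hence $\operatorname{Cov}(U)\preceq\frac32B$. This proves (7), and with it all the bounds above.

Part (iii) follows. By (5), (19) and (21),

$$\|M\|_F^2\le C\operatorname{tr}\Phi^4\le C\Big(\lambda^2\operatorname{tr}|\Theta|^4+\sum_a\phi_{aa}^4\Big)\le C\mathcal E.$$

Also $\|M\|_\infty\le2\|\Sigma\|_{L_1}^2\max_b\sum_a\phi_{ab}^2$. In this sum, use (21) for $a=b$ and the product of the two bounds in (20) for $a\ne b$.

*Step 5: the subgradients.* Let $T=W-E\Sigma E^{\mathsf T}$. For $i\in I_a$, $j\in I_b$ and $a\ne b$,

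$$T_{ij}-M_{ab}=\operatorname{Cov}(U_i,G_j)+\operatorname{Cov}(\bar G_a,U_j).$$

By (18), $|T_{ij}-M_{ab}|+|\xi_{ij}|\le C_0\varepsilon\lambda$ for a constant $C_0$, and we may assume $C_0\varepsilon\le1/2$. Define $\Gamma$ at the allowed pairs as follows.

- On the diagonal, $\Gamma_{aa}=\Sigma_{aa}-\nu_a$. This equals $-M_{aa}-u\ell+\sigma$, with $u=\sigma=0$ if $v_a=1$.
- If $a\ne b$ and $\theta_{ab}\ne0$, then $\Gamma_{ab}=\lambda\operatorname{sgn}(\theta_{ab})-T_{ij}+\xi_{ij}$, where $(i,j)$ is a maximizing position in (9).
- If $\theta_{ab}=0$, then $\Gamma_{ab}=-M_{ab}$.

Then (ii) holds. Take $\Gamma'$ as in (i), with $C=C_0$. By (8), (9) and the preceding bound, $(\Gamma+\Gamma')_{ab}+T_{ij}-\xi_{ij}$ is zero for $i=j$ and lies in $\lambda\,\partial|\psi_{ij}|$ at every other position of an allowed block.

The gradient of $\log\det E^{\mathsf T}\Psi E-\log\det\Psi$ is $-T$. Thus $E(\Gamma+\Gamma')E^{\mathsf T}$ is a subgradient at $\Psi$ of the convex function $\log\det E^{\mathsf T}\Psi E-\log\det\Psi+\Omega(\Psi)$ on all admissible positive definite matrices. It follows that $\Psi$ attains $R(\Theta)$ and that $\Gamma+\Gamma'\in\partial R(\Theta)$. This proves (i) and (iv). □

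*Proof of Proposition 1.* We bound the distance from the noise to the subdifferential, as in Oymak and Hassibi (2016). For tuning below the universal level in regression, see Bellec *and others* (2018).

By (5) and $A\le\kappa\sqrt p$, conditions (A1)–(A3) imply (6) for $\Theta^0$. Put $N=S-\Sigma^0$. At allowed pairs outside $\mathcal S$, let $\Gamma'_{ab}$ be $-N_{ab}$ truncated to $[-\lambda/2,\lambda/2]$. By Lemma 3, $\Gamma+\Gamma'\in\partial R(\Theta^0)$, and the corresponding $\beta$ of Lemma 2 satisfies

$$\beta^2\le C\mathcal E+C\sum_{a,b}(|N_{ab}|-\lambda/2)_+^2.$$

Bernstein's inequality for products of Gaussian variables states that

$$P(|N_{ab}|>x)\le2\exp\{-cn\min(x^2,x)\}. \tag{22}$$

As $\lambda\le1$, integration gives $\mathbb E(|N_{ab}|-\lambda/2)_+^2\le Cn^{-1}\exp(-cn\lambda^2)$. By Markov's inequality, the sum above exceeds $(p+s)\lambda^2$ with probability at most

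$$\frac{Cp^2}{(p+s)n\lambda^2}\exp(-cn\lambda^2)\le\exp(-cn\lambda^2/2).$$

Outside this event, Lemma 2 gives the bound $C\mathcal E$.

In the two-scale design, $\chi\le\lambda$ and $\sum_a(v_a-1)\le p$, so $\chi^4\sum_a(v_a-1)^2\le(p\lambda^2)^2\le1$. In any design this term is at most $p$ when $\mu\sqrt{v_{\max}}\le\lambda$. □

*Proof of Proposition 2.* We apply the fixed point construction of Ravikumar *and others* (2011) to the reduced criterion. Put $\eta=\alpha/(8\kappa^3)$. By (22), $\|N\|_\infty\le\eta\lambda$ with the stated probability.

Consider symmetric $\Delta$ supported on $\mathcal S$ with $\|\Delta\|_\infty\le2\kappa\lambda$, and let $\Theta=\Theta^0+\Delta$. By (B1)–(B3), $\Theta$ is positive definite, has the signs of $\Theta^0$, and satisfies $\|\Theta\|_{L_1},\|\Theta^{-1}\|_{L_1}\le2\kappa$. Moreover

$$\Theta^{-1}=\Sigma^0-\Sigma^0\Delta\Sigma^0+V,\qquad V=\Sigma^0\Delta\Sigma^0\Delta\Theta^{-1},\qquad\|V\|_\infty\le Cd\lambda^2\le\eta\lambda.$$

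Lemma 3 applies to $\Theta$ with $2\kappa$ for both $\kappa$ and $A$, and (B2) makes $C\varepsilon\lambda+\|M\|_\infty\le\eta\lambda$.

Let $\mathcal G(\Delta)$ be the set of symmetric $\Lambda$ supported on $\mathcal S$ with two properties: $\|\Lambda-\lambda Z^0\|_\infty\le\eta\lambda$, and $\Lambda+\Lambda'\in\partial R(\Theta)$ for all admissible $\Lambda'$ that vanish on $\mathcal S$ and have $\|\Lambda'\|_\infty\le(1-\eta)\lambda$. By Lemma 3 this set is non-empty. It is convex and compact, and its graph is closed because $R$ is finite and convex.

The correspondence $\Delta\mapsto\{\mathcal L(V-N-\Lambda):\Lambda\in\mathcal G(\Delta)\}$ takes values with entries at most $\kappa(1+3\eta)\lambda\le2\kappa\lambda$ in absolute value. Kakutani's theorem gives a fixed point. At this point $\Theta^{-1}-S$ equals $\Lambda$ on $\mathcal S$, and

$$\|\Theta^{-1}-S-\lambda\Sigma^0\mathcal L(Z^0)\Sigma^0\|_\infty\le(2+3\kappa^3)\eta\lambda\le5\alpha\lambda/8. \tag{23}$$

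If $\iota\le1-\alpha$, then (23) shows that the restriction of $\Theta^{-1}-S$ to the allowed pairs lies in $\partial R(\Theta)$. Hence $\hat\Theta=\Theta$, and Lemma 3(iv) completes the proof of (i).

Now let $\iota\ge1+\alpha$, and suppose that $\hat\Theta$ is supported on $\mathcal S$. The matrix $\Theta$ minimizes the reduced criterion among matrices supported on $\mathcal S$, so $\hat\Theta=\Theta$. At a pair attaining $\iota$, (23) and Lemma 3(iv) give

$$|(\hat\Psi^{-1})_{ij}-S_{ab}|\ge(1+\alpha/4)\lambda>\lambda+\mu.$$

This contradicts (2). □

*Proof of Proposition 3.* This is a standard application of Fano's inequality. Some scale has $q\ge p/K$ nodes. Form as many disjoint groups of size $\min(q,\lceil\sqrt s\rceil)$ as possible within it. The number $m$ of unordered pairs inside groups is of order $p\sqrt s$, and $k=\min(\lfloor s/2\rfloor,\lfloor m/8\rfloor)$ is of order $s$.

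The sparse Varshamov–Gilbert lemma (Rigollet and Hütter, 2023, Chapter 4) provides a family of $k$-subsets of these pairs whose symmetric differences have size at least $k/2$ and whose log-cardinality is at least $(k/8)\log\{1+m/(2k)\}$. The latter is of order $s\log(ep^2/s)$.

For each subset take $\Theta=I+\delta J$, where $J$ is its adjacency matrix and $\delta^2=c\log(ep^2/s)/n$. Then $\|\delta J\|_{L_1}\le\delta\sqrt s\le1/2$, so these matrices have the required properties. The Kullback–Leibler divergences between the corresponding samples are at most $Cnk\delta^2$, a small fraction of the log-cardinality. The squared Frobenius distances are at least $k\delta^2$. Fano's inequality gives the claim. □

## 6 Two examples

By Lemma 3(ii), repeating node $a$ acts to first order as a reduction of $S_{aa}$ by $\lambda(1-1/v_a)$. On trees this offsets the shrinkage of the edges. For the ordinary graphical lasso on trees, see Fattahi and Sojoudi (2019).

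**Corollary 1.** *Suppose that the true graph is a forest, all variances are one, all edge correlations are at most $\varrho<1$ in absolute value, and $v_a\ge v$ at every node with two or more neighbours. If $\varrho<\sqrt v/(1+\sqrt v)$, then*

$$\iota\le2\varrho-(1-1/v)\varrho^2<1.$$

*If $\varrho>\sqrt v/(1+\sqrt v)$, and an allowed pair is joined through a node with $v_a=v$ by two edges of correlation $\pm\varrho$, then $\iota>1$.*

*Proof.* Changing the signs of variables leaves $\iota$ unchanged, so take all edge correlations positive. Let $D=-\Sigma^0\mathcal L(Z^0)\Sigma^0$. It equals $1$ on edges, $1-1/v_a$ on the diagonal and $0$ between components. It is also the derivative at $x=0$ of $\Sigma(x)=\{\Theta^0+x\mathcal L(Z^0)\}^{-1}$.

Let $a,b$ be at distance at least two in one component, and let $a'$ be the neighbour of $a$ on the path to $b$. The Markov property gives $\Sigma_{ab}(x)=\Sigma_{aa'}(x)\Sigma_{a'b}(x)/\Sigma_{a'a'}(x)$. Differentiating,

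$$D_{ab}=\Sigma^0_{aa'}D_{a'b}+\Sigma^0_{a'b}\{1-(1-1/v_{a'})\Sigma^0_{aa'}\}.$$

Both covariances lie in $(0,\varrho]$. Thus $D_{a'b}\in[0,1]$ implies $0\le D_{ab}\le2\varrho-(1-1/v)\varrho^2$. This bound is below one exactly when $\varrho<\sqrt v/(1+\sqrt v)$, and induction on the distance proves the first claim. For the pair in the second claim the bound is attained and exceeds one. □

For instance, take a two-scale design with independent regions and unit variances. Let each region have $L\ge2$ subregions that have correlation $\varrho$ with it and are conditionally independent given it. For fixed $L$ and $\varrho$, (B1) holds whatever the number of regions. With tuning as in Proposition 2, msJGL recovers the graph when $\varrho<\sqrt L/(1+\sqrt L)$ and fails above this value. The ordinary graphical lasso, which is the case $v_a=1$ and $g=0$, fails under such tuning as soon as $\varrho>1/2$.

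The second example shows that Proposition 1 needs a restriction on $\mu/\lambda$. Take the two-scale design with one region, $L=p-1\ge2$ subregions, $\Theta^0=I$ and the fused penalty with $\mu=2\lambda$. Assume $p\lambda\le c$ and $n\lambda^2\ge C\log p$.

Let $\Psi^*$ be block diagonal, with its two blocks the inverses of the $L\times L$ equicorrelation matrices with correlations $1-3\lambda$ and $\lambda$. The inverse of such a matrix with correlation $x\in(0,1)$ has off-diagonal entries $-x/[(1-x)\{1+(L-1)x\}]$, which decrease in $x$. So $\psi^{*11}_{ij}<\psi^{*22}_{ij}<0$, and $\Psi^*$ satisfies the optimality conditions of (1) for the input $S=I$.

The matrix $\Theta^*=E^{\mathsf T}\Psi^*E$ has eigenvalues in $[1/2,2]$, and $L(L-1)$ of its off-diagonal entries are below $-\lambda/2$. Lemma 2, with $\Gamma=(\Theta^*)^{-1}-I$, gives $\|\hat\Theta-\Theta^*\|_F\le C\|S-I\|_F$ when the right side is small. By (22), that side is a small fraction of $p\lambda$ with probability at least $1-\exp(-cn\lambda^2)$. On this event $\|\hat\Theta-\Theta^0\|_F^2\ge cp^2\lambda^2$, whereas $\mathcal E$ is of order $p\lambda^2$.

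## 7 Discussion

The msJGL criterion can be kept as it is, but its solution has to be read through block sums. The expanded solution diverges, and block averages estimate a rescaled matrix. Under (A1)–(A3) and the tuning in (4), the block sums attain the minimax rate for $s\ge p$ in the two-scale design, however finely the regions are split. Under (B1)–(B3), the repetitions can even enlarge the set of graphs that are recovered exactly.

Several questions remain open. We do not know whether the factor $A$ in (A2) is necessary, whether the group penalty tolerates a large $\mu/\lambda$, or whether the last term of $\mathcal E$ is needed in general designs. Our results show that a moderate similarity penalty does not harm the rate; they do not show that it helps. Like PCW, we assume an invertible $\Sigma^0$, which excludes entering exactly the same signal as a separate node at two scales. We also assume independent observations, and serial dependence in fMRI data would require a replacement for (22).
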